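# On the Minimax Risk over All Designs for Simplicial Hardy and Sobolev Classes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A complex-valued periodic function of $d$ variables is observed in white noise at $N$ freely chosen nodes. It belongs to an ellipsoid whose Fourier weights are constant on the boundaries of concentric simplices and decrease in a log-concave way. Such classes include a Hardy class $H^2$ in a tube over a simplex and suitably normed Sobolev classes. The maximal mean squared error, minimized over all linear methods and all designs, is shown to equal the root of the Marchenko–Pastur equation, up to relative errors in the risk and in $N$ that vanish as $d\to\infty$. These errors are uniform in the class, in $N\ge d^{2d}$, and in the noise level, zero included.

In the same regime, R-optimal interpolation is possible when the effective dimension is below $(\frac12-o(1))N$, and impossible when it is above $(\frac12+o(1))N$. For these Sobolev classes, the limiting constant of optimal recovery from exact function values is also found.

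**Keywords:** Optimal Recovery, Optimal Design, Hardy classes, Sobolev classes, minimax risk, R-optimal interpolation, Marchenko–Pastur equation.

**Mathematics Subject Classification:** primary 62G08; secondary 62K05, 41A63, 42A15.

## 1. INTRODUCTION

*Optimal Recovery*, *Nonparametric Regression* and *Optimal Design* share a basic question: how accurately can a function be restored from $N$ of its values, when both the nodes and the method are at our disposal? For a fixed noise level and $N\to\infty$, any sufficiently regular design imitates continuous observation, and sharp answers are available; see, e.g., [5], [7]. The difficult range is the one where the number of coefficients worth estimating is comparable to $N$.

Levit [10], [11] entered this range by studying the optimal interpolants of Osipenko [17] in the presence of noise. For functions bounded in a strip and observed at the integers, he found an interpolant whose maximal risk equals the noise variance $\sigma^2$ once $\sigma$ exceeds a threshold. He called such interpolants *R-optimal*, and hoped that bias and variance could be balanced in a similar way for more ordinary classes. In [11] there is one variable, and the design is prescribed.

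With several variables and free nodes, the main obstacle is the lower bound. The classical bounds [13], [18] hold for arbitrary linear measurements, so they do not detect the cost of using point evaluations. Upper bounds with absolute constants are surveyed in [9]. Recently, Neumayer and Ullrich [15] obtained a bound for noiseless designs of maximal determinant whose leading factor is sharp over the totality of all kernels. These results do not determine the risk of a given Hardy or Sobolev class.

More is known about *random* designs. For a class with Fourier weights $\varphi_\alpha$, consider the equation

$$\kappa=\sum_\alpha\frac{\varphi_\alpha}{1+N\varphi_\alpha/(\sigma^2+\kappa)}. \tag{1.1}$$

It is a form of the Marchenko–Pastur equation [12]. It serves as an approximation to learning curves [19], and exact formulas of this type hold for determinantal designs [1], [4]. In linear regression with independent identically distributed covariates, the corresponding value is essentially a lower bound [14]. One would expect carefully placed nodes to do better, and for some classes they do.

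This paper shows that for *simplicial* Hardy and Sobolev classes in high dimension they do not. The root of (1.1) is the minimax risk over all designs, with relative errors in the risk and in $N$ that depend on the dimension alone (Theorem 4.1). Deleting $\kappa$ from the right side of (1.1) gives the familiar risk under continuous observation. Thus the estimator's own error acts as additional noise, which no placement of the nodes can remove. One formula covers Optimal Recovery, the threshold of R-optimality, and the usual statistical regime.

The proof exploits the invariance of the problem under shifts of the spectrum. Such shifts were used in [8] to rule out Riesz bases of exponentials; see [16], [20] for balls and triangles. Here they allow a simplex to be enlarged by moving any one of its many facets, always with the same effect. Combined with the ideas behind Shearer's inequality [2] and Welch's bound [21], this yields a concavity property of determinants that holds for every design.

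The restrictions should be kept in mind. The classes are ellipsoids of complex-valued functions, unlike the real $H^\infty$ balls of [11]. The dimension must be large, no explicit bound on it is obtained, and $N\ge d^{2d}$. Some assumption on the geometry is necessary (Remark 4.1), and Euclidean radial weights are not covered. Elementary facts on matrices and lattice points are collected in Section 5.

## 2. INTERPOLATION WITH FREE NODES

### 2.1. The Model

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure. A *design* $\mathcal X$ consists of nodes $x_1,\dots,x_N\in\mathbb T^d$, repetitions allowed. The data are

$$y_j=f(x_j)+\xi_j,\qquad \mathbf E\,\xi_j=0,\qquad \mathbf E\,\xi_i\bar\xi_j=\sigma^2\delta_{ij},\qquad\sigma\ge0. \tag{2.1}$$

Given summable weights $\varphi_\alpha\ge0$, $\alpha\in\mathbb Z^d$, put

$$F_\varphi=\Big\{f=\sum_\alpha f_\alpha e^{i\alpha\cdot x}:\ \|f\|_\varphi^2=\sum_\alpha|f_\alpha|^2/\varphi_\alpha\le1\Big\},$$

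where $f_\alpha=0$ if $\varphi_\alpha=0$. A *linear method* has the form $\sum_jL_j(x)y_j$. Its mean squared error at $x$, maximized over $F_\varphi$ and then minimized over the method, equals

$$r(x)=r(x;\mathcal X)=\min_{L\in\mathbb C^N}\Big\{\sigma^2\sum_j|L_j|^2+\sum_\alpha\varphi_\alpha\Big|e^{i\alpha\cdot x}-\sum_jL_je^{i\alpha\cdot x_j}\Big|^2\Big\}. \tag{2.2}$$

This quantity is nondecreasing in $\sigma$ and in each weight. It does not increase when a node is added, and it is unchanged when the weights are shifted along $\mathbb Z^d$. Denote

$$\bar r=\int r(x)\,dx,\qquad \bar R_N=\inf_{\mathcal X}\bar r,\qquad R_N=\inf_{\mathcal X}\sup_xr(x).$$

Put $m=d+1$ and

$$h(\alpha)=\max(-\alpha_1,\dots,-\alpha_d,\ \alpha_1+\dots+\alpha_d).$$

The sets $\{h\le t\}$ are concentric simplices. For $d=1$, $h$ is the absolute value.

**Definition 2.1.** The class $F_\varphi$ is called *simplicial* if $\varphi_\alpha=\lambda(h(\alpha))$, where $\lambda:[0,\infty)\to(0,\infty)$ is nonincreasing, $\log\lambda(t)$ is a concave function of $\log t$, and $\sum\varphi_\alpha<\infty$.

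The two main examples are

$$\lambda(t)=Q^2e^{-2\beta t},\quad\beta>0,\qquad\text{and}\qquad\lambda(t)=Q^2(1+t)^{-\theta d},\quad\theta>1. \tag{2.3}$$

The first is a ball, in an equivalent norm, of the Hardy space $H^2$ in the tube over the simplex with vertices $\beta\mathbf e_1,\dots,\beta\mathbf e_d,-\beta(1,\dots,1)$. For $d=1$ this tube is the strip of [11]. The second is a ball, in an equivalent norm, of the Sobolev space of order $\theta d/2$.

**Definition 2.2** (cf. [11]). A linear method with distinct nodes and continuous $L_j$ is an *interpolant* if $L_j(x_i)=\delta_{ij}$. It is *R-optimal* if its maximal mean squared error over $F_\varphi$ and $\mathbb T^d$ equals $\sigma^2$, the least value an interpolant can have.

**Problem 1.** Find $R_N$, and decide whether some design with $N$ nodes admits an R-optimal interpolant.

**Remark 2.1.** If the maximum is also taken over all noise distributions satisfying (2.1), nonlinear methods cannot improve on (2.2). For $\sigma=0$ this is classical [17]. For $\sigma>0$ one uses a hardest one-dimensional subfamily, cf. [5]. By Hilbert space duality,

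$$r(x)=\max_f\frac{|f(x)|^2}{\|f\|_\varphi^2+\sigma^{-2}\sum_j|f(x_j)|^2}.$$

Take a maximizer with $\|f\|_\varphi=1$ and write $(f(x_j))_j=b\mathbf w$, with $b\ge0$ and $\|\mathbf w\|=1$. Let the component of the data along $\mathbf w$ take only the values $\pm\sqrt{b^2+\sigma^2}$, with mean $b$ under $f$ and mean $-b$ under $-f$. Let the orthogonal component be an independent white noise. The Bayes risk for the uniform prior on $\{f,-f\}$ is then $|f(x)|^2\sigma^2/(b^2+\sigma^2)=r(x)$.

### 2.2. The Risk of a Given Design

Let $\sigma>0$. Put $K(x)=\sum\varphi_\alpha e^{i\alpha\cdot x}$, $\mathbf K=(K(x_i-x_j))$, $\mathbf k_x=(K(x_j-x))_j$, and $\mathcal D(\mathcal X)=\det(\sigma^2+\mathbf K)$. Minimizing in (2.2) gives

$$r(x)=K(0)-\mathbf k_x^*(\sigma^2+\mathbf K)^{-1}\mathbf k_x=\frac{\mathcal D(\mathcal X\cup\{x\})}{\mathcal D(\mathcal X)}-\sigma^2. \tag{2.4}$$

Introduce the unit vectors $u_\alpha=N^{-1/2}(e^{i\alpha\cdot x_j})_j\in\mathbb C^N$ and

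$$s=\frac{\sigma^2}N,\qquad T=\frac{\mathbf K}N=\sum_\alpha\varphi_\alpha u_\alpha u_\alpha^*,\qquad c_\alpha=u_\alpha^*(s+T-\varphi_\alpha u_\alpha u_\alpha^*)^{-1}u_\alpha.$$

Note that $0<c_\alpha\le1/s$. Throughout, $\chi(x)=x/(1+x)$. Integrating (2.4) and using (5.1), one gets

$$\bar r=\sum_\alpha\frac{\varphi_\alpha}{1+\varphi_\alpha c_\alpha}. \tag{2.5}$$

Also by (5.1),

$$\sum_\alpha\chi(\varphi_\alpha c_\alpha)=\operatorname{tr}T(s+T)^{-1}=N-s\operatorname{tr}(s+T)^{-1}. \tag{2.6}$$

### 2.3. Designs of Maximal Determinant

The *effective dimension* of the class is

$$\mathcal N(z)=\sum_\alpha\chi(z\varphi_\alpha),\qquad z>0.$$

The next bound follows from the standard exchange argument; cf. [6], [15]. It will settle two degenerate cases of the main theorem.

**Lemma 2.1.** *If $\sigma>0$ and $\sigma^2z+\mathcal N(z)\le N$, then*

$$R_N\le\frac{\mathcal N(z)/z}{1-\mathcal N(z)/N}.$$

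*Proof.* Let $\mathcal X$ maximize $\mathcal D$, and put $A=\sigma^2+\mathbf K$. Replacing $x_j$ by $x$ cannot increase $\mathcal D$. Hence, by (2.4),

$$1/(A^{-1})_{jj}\ge\sigma^2+r(x;\mathcal X\setminus\{x_j\})\ge\sigma^2+r(x;\mathcal X),$$

so that $\sigma^2+\sup r\le N/\operatorname{tr}A^{-1}$.

Let $t_i$ be the eigenvalues of $T$, and put $w_i=\chi(zt_i)$. By (2.6) with $1/z$ in place of $s$, $\sum w_i\le\mathcal N(z)$. Further,

$$\operatorname{tr}A^{-1}=\frac1N\sum_i\frac1{s+t_i}=\frac1N\sum_i\frac{z(1-w_i)}{sz+(1-sz)w_i}.$$

Since $sz\le1$, the summand is convex and decreasing in $w_i$. Jensen's inequality allows every $w_i$ to be replaced by $\mathcal N(z)/N$, which gives the result. □

## 3. STEP WEIGHTS ON A SIMPLEX

In this section $d\to\infty$ along a sequence. For each $d$, an arbitrary design with $N=N(d)$ nodes and a noise level $\sigma>0$ are given, and

$$s_d=\sigma^2/N\to s_0\in[0,\infty).$$

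Subsequences will be taken without change of notation.

### 3.1. Barycentric Coordinates

From now on $\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb Z^m$, and $|\alpha|$ denotes the signed sum of its coordinates. The vector $u_\alpha$ is defined as before and does not depend on $\alpha_0$. Thus each *layer* $\{|\alpha|=\ell\}$ is a copy of $\mathbb Z^d$, and

$$u_{\alpha+\gamma}=U^\gamma u_\alpha,$$

where $U^\gamma$ is a diagonal unitary matrix. Put $\Delta_\ell=\{\alpha\ge0:|\alpha|=\ell\}$.

Fix $v,\eta>0$ and a sequence $0<\psi_0\le\psi_1\le\cdots$ that is constant from $\psi_J$ on. Let positive integers $n,\tau$, depending on $d$, satisfy

$$\#\Delta_n/N\to v,\qquad\tau m^2/n\to\eta. \tag{3.1}$$

The interval $[j\tau,(j+1)\tau)$ is called the $j$th *window*. A point $\alpha\ge0$ has *level* $j$ if its least coordinate lies in that window. The *step weight* is $\psi(\alpha)=\psi_j$ at points of level $j$, and $\psi(\alpha)=0$ if $\alpha$ has a negative coordinate.

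By (C3) of Section 5, $\Delta_n$ contains $(\nu_j+o(1))N$ points of level $j$, where $\nu_j=v(1-e^{-\eta})e^{-j\eta}$. Put

$$H(z)=\sum_{j\ge0}\nu_j\log(1+\psi_jz).$$

It is essential to consider all layers at once. Define

$$T_\ell=\sum_{|\alpha|=\ell}\psi(\alpha)u_\alpha u_\alpha^*,\qquad c(\alpha)=u_\alpha^*\big(s_d+T_{|\alpha|}-\psi(\alpha)u_\alpha u_\alpha^*\big)^{-1}u_\alpha.$$

The function $\psi$ is nondecreasing in every coordinate. Therefore, for $\gamma\ge0$,

$$U^{-\gamma}T_{\ell+|\gamma|}U^\gamma=\sum_{|\alpha|=\ell}\psi(\alpha+\gamma)u_\alpha u_\alpha^*\succeq T_\ell. \tag{3.2}$$

The same comparison with one term omitted gives

$$c(\alpha+\gamma)\le c(\alpha),\qquad\gamma\ge0. \tag{3.3}$$

In particular, the mean risk $\bar r_\ell=\sum_{\Delta_\ell}\psi/(1+\psi c)$ of the $\ell$th layer is nondecreasing in $\ell$.

### 3.2. Concavity of the Determinant

For $t>0$ let $\ell(t)=n+\lfloor(n/m)\log t\rfloor$. By (C1) and (C3), $\operatorname{tr}T_{\ell(t)}/N\to tH'(0)$ locally uniformly in $t$. By (3.2), the ordered eigenvalues of $T_\ell$ are nondecreasing in $\ell$. Hence, for every Lipschitz function $g$,

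$$|\operatorname{tr}g(T_\ell)-\operatorname{tr}g(T_{\ell'})|\le\operatorname{Lip}(g)\,|\operatorname{tr}T_\ell-\operatorname{tr}T_{\ell'}|.$$

By the Arzelà–Ascoli argument, along a subsequence the limit

$$G(t,s)=\lim N^{-1}\log\det(s+T_{\ell(t)}),\qquad t,s>0,$$

exists locally uniformly, together with all derivatives in $s$. The function $G$ and these derivatives are locally Lipschitz. The limits are not affected if $\ell(t)$ is changed by $o(n/m)$. Adding the terms of $T_\ell$ one at a time and using (5.1) gives

$$\log s\le G(t,s)\le\log s+tH(1/s). \tag{3.4}$$

Thus $G$ extends continuously by $G(0,s)=\log s$.

**Lemma 3.1.** *The function $G$ is concave along every segment $s=s_1+bt$ lying in $\{t\ge0,\ s>0\}$.*

*Proof.* Fix $t,s>0$ and $a>1$. Put $\ell=\ell(t)$, $p=\lfloor(n/m)\log a\rfloor$, and

$$g_i=\log\det(s+T_{\ell+ip}),\qquad M=s+T_\ell,$$

$$D_k=\sum_{|\alpha|=\ell}\big[\psi(\alpha+p\mathbf e_k)-\psi(\alpha)\big]u_\alpha u_\alpha^*\succeq0,\qquad 0\le k\le d.$$

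Adding $D_k$ moves the $k$th facet outwards. By (3.2), all the matrices $M+D_k$ are unitarily equivalent to $s+T_{\ell+p}$.

1°. **Moving two facets.** We show that, with the average taken over pairs $k\ne k'$,

$$a^{-1}(g_2-g_1)\le\operatorname{avg}\,\log\det(M+D_k+D_{k'})-g_1+o(N). \tag{3.5}$$

Fix $k$, let $w(\alpha)=\psi(\alpha)-\psi(\alpha-p\mathbf e_k)$, and write

$$s+T_{\ell+2p}=C+\sum_{\alpha\in\Delta_{\ell+2p}}w(\alpha)u_\alpha u_\alpha^*,\qquad C=s+\sum_{|\alpha|=\ell+2p}\psi(\alpha-p\mathbf e_k)u_\alpha u_\alpha^*.$$

Then $\log\det C=g_1$. Add the terms $w(\alpha)u_\alpha u_\alpha^*$ to $C$ in some fixed order, and let $\delta(\alpha)$ be the resulting increments of $\log\det$. They lie in $[0,\psi_J/s]$, and their sum is $g_2-g_1$.

For $k'\ne k$ let $E_{k'}=\{\alpha\in\Delta_{\ell+2p}:\alpha_{k'}\ge p+J\tau\}$. Omitting earlier terms can only enlarge an increment, so

$$\sum_{E_{k'}}\delta(\alpha)\le\log\det\Big(C+\sum_{E_{k'}}w(\alpha)u_\alpha u_\alpha^*\Big)-g_1.$$

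Coordinates that are at least $J\tau$ do not influence $\psi$. Hence $w(\alpha)=w(\alpha-p\mathbf e_{k'})$ on $E_{k'}$. Conjugation by $U^{p\mathbf e_k+p\mathbf e_{k'}}$ therefore turns $C$ into $M+D_{k'}$, and the sum over $E_{k'}$ into a part of the sum defining $D_k$. Thus

$$\sum_{E_{k'}}\delta(\alpha)\le\log\det(M+D_k+D_{k'})-g_1.$$

By (C2), all but $o(N)$ points of $\Delta_{\ell+2p}$ lie in a fraction $a^{-1}+o(1)$ of the sets $E_{k'}$. Averaging proves (3.5).

2°. **Different facets overlap.** Put $X_k=M^{-1/2}D_kM^{-1/2}$ and $Y_k=X_k(I+X_k)^{-1}$, so that $0\preceq Y_k\prec I$. The identity

$$I+X_k+X_{k'}=(I+X_k)(I-Y_kY_{k'})(I+X_{k'})$$

and the fact that $Y_kY_{k'}$ has its eigenvalues in $[0,1)$ give

$$\log\det(M+D_k+D_{k'})\le2g_1-g_0-\operatorname{tr}Y_kY_{k'}.$$

Let $Y=m^{-1}\sum_kY_k$. Since $\operatorname{tr}Y_k^2\le N$, for every real $y$,

$$\operatorname{avg}\,\operatorname{tr}Y_kY_{k'}\ge\operatorname{tr}Y^2-\frac Nd\ge-2y\operatorname{tr}YM^{-1}-y^2\operatorname{tr}M^{-2}-\frac Nd.$$

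Moreover, $\operatorname{tr}Y_kM^{-1}=\operatorname{tr}M^{-1}-\operatorname{tr}(s+T_{\ell+p})^{-1}$ for all $k$.

For a function $\omega$ of $t$, denote

$$\nabla_a\omega(t)=a^{-1}[\omega(a^2t)-\omega(at)]-[\omega(at)-\omega(t)].$$

Substituting the last bounds in (3.5) and passing to the limit, one obtains

$$\nabla_aG(\cdot,s)(t)+2y\,[G_s(at,s)-G_s(t,s)]+y^2G_{ss}(t,s)\le0. \tag{3.6}$$

3°. **Letting $a\to1$.** Put $\omega(t)=G(t,s_1+bt)$ and $\omega_1(t)=G_s(t,s_1+bt)$. Use (3.6) with $s=s_1+abt$ and $y=(a-1)bt$. By Taylor's formula in $s$, locally uniformly in $t$,

$$\begin{aligned}\nabla_a\omega(t)&=\nabla_aG(\cdot,s)(t)+y\,[G_s(a^2t,s)-G_s(t,s)]+y^2G_{ss}(t,s)+O((a-1)^3)\\&\le y\,[G_s(a^2t,s)-2G_s(at,s)+G_s(t,s)]+O((a-1)^3)\\&=(a-1)bt\,\nabla_a\omega_1(t)+O((a-1)^3).\end{aligned}$$

The remainders use only that $G_s$ and $G_{ss}$ are locally Lipschitz.

For any continuous $\omega$, one has $(a-1)^{-2}\nabla_a\omega\to t^2\omega''$ in the sense of distributions. Divide by $(a-1)^2$ and apply this to both $\omega$ and $\omega_1$. The right side tends to zero, so $\omega''\le0$. □

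**Proposition 3.1.** *Let $s_0>0$.*

**(a)** *For every $z>0$,*

$$\limsup N^{-1}\log\det(s_d+T_n)\le H(z)+s_0z-1-\log z.$$

**(b)** *Put $q=G_s(1,s_0)$. Along the subsequence defining $G$, for any $\ell=n+o(n/m)$,*

$$\limsup N^{-1}\sum_{\alpha\in\Delta_\ell}\log\big(1+\psi(\alpha)c(\alpha)\big)\le H(q).$$

*Proof.* **(a)** Let $b=s_0-1/z$ and $\omega(t)=G(t,1/z+bt)$, $0\le t\le1$. By (3.4), $\omega(0)=-\log z$ and $\omega'(0+)\le zb+H(z)$. Concavity gives $\omega(1)\le\omega(0)+\omega'(0+)$, which is the claim. The argument applies to every subsequential limit $G$.

**(b)** Note that $q>0$, since $\operatorname{tr}T_n/N$ is bounded. Take $z=q$ above. Then $\omega'(1-)\le\omega'(0+)\le qb+H(q)$, that is,

$$\lim_{t\uparrow1}\frac{G(1,s_0)-G(t,s_0)}{1-t}\le H(q). \tag{3.7}$$

Fix $t<1$ and let $p=\lfloor(n/m)\log(1/t)\rfloor$. For a given $k$, remove from $s_d+T_\ell$, one at a time, the terms with $\alpha_k<p$. By (5.1), each removal lowers $\log\det$ by at least $\log(1+\psi(\alpha)c(\alpha))$. What remains dominates $U^{p\mathbf e_k}(s_d+T_{\ell-p})U^{-p\mathbf e_k}$. Averaging over $k$ and using (C2) gives

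$$\frac{1-t}N\sum_{\alpha\in\Delta_\ell}\log\big(1+\psi(\alpha)c(\alpha)\big)\le G(1,s_0)-G(t,s_0)+o(1).$$

It remains to apply (3.7). □

### 3.3. Comparing the Levels

Now $s_0=0$ is allowed again. Let $W$ be the union of the $\Delta_\ell$ with $n-\tau\sqrt m<\ell\le n$, and let $W_j$ be its part of level $j$. Since $\tau\sqrt m=o(n/m)$, each of these layers has $(v+o(1))N$ points. Along a subsequence, for every $j$, the distribution of $c(\alpha)$ with $\alpha$ uniform in $W_j$ converges to a law $P_j$ on $[0,\infty]$.

The next lemma says that no design can favor the frequencies of larger weight.

**Lemma 3.2.** *For every $y\ge0$, $P_j(c>y)$ is nonincreasing in $j$.*

*Proof.* Fix $i>j$. For $\alpha\in W_{j+1}$, subtract $\tau$ from every coordinate smaller than $(i+1)\tau$. This map is injective. Its image consists of points of level $j$ whose $i$th window contains no coordinate. By (3.3), the map does not decrease $c$.

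By (C3), the number of altered coordinates is bounded in probability. Since $W$ has thickness $\tau\sqrt m$, all but $o(\#W)$ of the images stay in $W$. Hence, for every continuous nondecreasing $g\ge0$ on $[0,\infty]$,

$$\sum_{W_{j+1}}g(c(\alpha))\le\sum_{W_j}g(c(\alpha))\,\mathbf 1\{\text{window }i\text{ is empty}\}+o(\#W).$$

Average over $j<i\le j+I$. By (C3), the average of the indicators differs from $e^{-\eta}$ by at most $I^{-1/2}+o(1)$ in the mean over $W$. Letting $d\to\infty$ and then $I\to\infty$ gives

$$\nu_{j+1}\int g\,dP_{j+1}\le e^{-\eta}\nu_j\int g\,dP_j.$$

Since $\nu_{j+1}=e^{-\eta}\nu_j$, the lemma follows. □

### 3.4. The Lower Bound

**Proposition 3.2.** *If $z_0>0$ satisfies $s_0z_0+z_0H'(z_0)=1$, then*

$$\liminf\bar r_n/N\ge H'(z_0).$$

*Proof.* Pass to a subsequence that realizes the lower limit and along which $G$ and the $P_j$ exist. Write

$$\langle g\rangle=\sum_j\nu_j\int g(\psi_j,c)\,dP_j(c).$$

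For the functions used below, this is the limit of $N^{-1}\sum_{\Delta_\ell}g(\psi(\alpha),c(\alpha))$ averaged over the layers of $W$. Since $\bar r_\ell\le\bar r_n$, it suffices to show that $\langle\psi/(1+\psi c)\rangle\ge H'(z_0)$.

1°. **Constraints.** If $s_0>0$, then (2.6) and Proposition 3.1 (b) give

$$\langle\chi(\psi c)\rangle=1-s_0q,\qquad\langle\log(1+\psi c)\rangle\le H(q). \tag{3.8}$$

If $s_0=0$, only the bound $\langle\chi(\psi c)\rangle\le1$ from (2.6) will be used.

2°. **Multipliers.** Put

$$\Lambda(\psi,c)=\frac\psi{1+\psi c}+A\log(1+\psi c)+B\chi(\psi c),$$

$$\bar\Lambda(c)=\sum_j\nu_j\Lambda(\psi_j,c)=H'(c)+AH(c)+BcH'(c).$$

Since $H''<0$, $H'>0$ and $(cH')'>0$, there are $B>0$ and $A=Bs_0/H'(z_0)$ such that $\bar\Lambda'(z_0)=0$. For $s_0=0$ the logarithmic term is absent. One has

$$\partial_c\Lambda(\psi,c)=\frac{\psi}{(1+\psi c)^2}\,\big[A+B-(1-Ac)\psi\big]. \tag{3.9}$$

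Thus $\bar\Lambda'(c)$ has the sign of $A+B-(1-Ac)\bar\psi(c)$, where $\bar\psi(c)$ is the mean of the $\psi_j$ with weights $\nu_j\psi_j/(1+\psi_jc)^2$. This mean is nonincreasing in $c$, because $(1+\psi c)/(1+\psi c')$ decreases in $\psi$ for $c<c'$. The displayed expression is therefore nondecreasing while $Ac\le1$, and it is positive afterwards. Consequently,

$$\bar\Lambda'\le0\ \text{ on }[0,z_0],\qquad\bar\Lambda'\ge0\ \text{ on }[z_0,\infty). \tag{3.10}$$

3°. **Using the order of the levels.** Fix $y\ge0$. By (3.9), the sequence $\partial_c\Lambda(\psi_j,y)$ changes sign at most once as $j$ grows, and only from plus to minus. By Lemma 3.2, there is $\vartheta\in[0,1]$ such that $P_j(c>y)\ge\vartheta$ at its positive terms and $P_j(c>y)\le\vartheta$ at its negative terms. Hence

$$\sum_j\nu_j\,\partial_c\Lambda(\psi_j,y)\,P_j(c>y)\ge\vartheta\bar\Lambda'(y)\ge\min(0,\bar\Lambda'(y)).$$

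Integrating over $y>0$ and using (3.10) gives $\langle\Lambda\rangle\ge\bar\Lambda(z_0)$.

If $s_0=0$, then $\bar\Lambda(z_0)=H'(z_0)+B$, and the claim follows. If $s_0>0$, then by (3.8) and the choice of $A$,

$$\Big\langle\frac\psi{1+\psi c}\Big\rangle\ge H'(z_0)+A\big[H(z_0)+H'(z_0)(q-z_0)-H(q)\big].$$

The bracket is nonnegative because $H$ is concave. □

## 4. THE MINIMAX RISK OF SIMPLICIAL CLASSES

### 4.1. The Main Result

For a simplicial class, $\mathcal N(z)$ increases from $0$ to $\infty$, and $\mathcal N(z)/z$ decreases. For real $N>0$ define $z_N$ and $\kappa_N$ by

$$\sigma^2z_N+\mathcal N(z_N)=N,\qquad\kappa_N=\mathcal N(z_N)/z_N. \tag{4.1}$$

Then $z_N=N/(\sigma^2+\kappa_N)$, so $\kappa_N$ is the unique positive root of (1.1).

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $d_0(\varepsilon)$ such that, for all $d\ge d_0(\varepsilon)$, all $N\ge d^{2d}$, all simplicial classes and all $\sigma\ge0$,*

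$$(1-\varepsilon)\,\kappa_{(1+\varepsilon)N}\ \le\ \bar R_N\ \le\ R_N\ \le\ (1+\varepsilon)\,\kappa_{(1-\varepsilon)N}. \tag{4.2}$$

*Proof.* As $\sigma\downarrow0$, the risk (2.2) of any design decreases to its value at $\sigma=0$, and $\kappa_N$ is continuous in $\sigma$. So it suffices to treat $\sigma>0$.

Suppose that one of the outer inequalities fails along a sequence $d\to\infty$. Put $N'=(1+\varepsilon)N$ for the lower bound and $N'=(1-\varepsilon)N$ for the upper bound.

1°. **Normalization.** Multiplying $\varphi$ and $\sigma^2$ by a common factor multiplies all terms of (4.2) by that factor. We may therefore assume $z_{N'}=1$. With $\kappa=\kappa_{N'}$, this means

$$\kappa=\sum_\alpha\chi(\varphi_\alpha),\qquad\sigma^2+\kappa=N'.$$

Let $\varphi_1^*\ge\varphi_2^*\ge\cdots$ be the ordered weights, and put $\Phi_d(w)=\varphi^*_{\lceil wN\rceil}$ for $w>0$. By Helly's theorem, along a subsequence $\Phi_d$ converges pointwise to a nonincreasing function $\Phi$ with values in $[0,\infty]$, and

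$$\frac{\sigma^2}N\to s_0,\qquad\frac\kappa N=\int_0^\infty\chi(\Phi_d)\,dw\to\bar\kappa,\qquad s_0+\bar\kappa=1\pm\varepsilon.$$

2°. **The case $\bar\kappa=0$.** For the lower bound, $s_0>1$. Hence eventually all $c_\alpha\le1$, and $\bar r\ge\kappa$ by (2.5). For the upper bound, Lemma 2.1 with $z=1$ gives $R_N\le(1+o(1))\kappa$. Either way there is a contradiction.

3°. **The case $\bar\kappa>0$, $\Phi\equiv0$.** By (2.5), $\bar r=\sum\varphi_\alpha(1-\chi(\varphi_\alpha c_\alpha))$. The numbers $\chi(\varphi_\alpha c_\alpha)$ lie in $[0,1]$ and their sum is at most $N$. Therefore

$$\bar r\ge\sum_{i>N}\varphi_i^*\ge\kappa-o(N).$$

Also $\sum\chi(\varphi_\alpha)^2\le wN+\Phi_d(w)\kappa$ for every $w>0$, so this sum is $o(N)$. For fixed $z\in(0,1)$,

$$0\le\mathcal N(z)/z-\kappa\le z^{-1}\sum\chi(\varphi_\alpha)^2=o(N).$$

For the upper bound, Lemma 2.1 now gives $R_N\le(1+o(1))\kappa/(1-z)$. As $z$ can be small, there is again a contradiction.

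4°. **Approximation by step weights.** Assume from now on that $\Phi(w_1)>0$ for some $w_1>0$. We first show that

$$\bar\kappa=\int_0^\infty\chi(\Phi)\,dw>0. \tag{4.3}$$

For an integer $t\ge0$, append the coordinate $\alpha_0=-\alpha_1-\dots-\alpha_d$ and add $t$ to all coordinates. This identifies $\{h\le t\}\cap\mathbb Z^d$ with $\Delta_{mt}$, and the least coordinate becomes $t-h(\alpha)$. The number of these points is

$$V(t)=\binom{mt+d}d=\frac{(mt)^d}{d!}\big(1+O(d/t)\big),\qquad t\ge d. \tag{4.4}$$

Let $t(w)$ be the least integer with $V(t)\ge wN$, so that $\Phi_d(w)=\lambda(t(w))$. Since $N\ge d^{2d}$, the ratio $t(w)/d^2$ is bounded away from zero for fixed $w$. Hence $V(t(w))\sim wN$ and $(t(w)/t(w_1))^d\to w/w_1$.

By Fatou's lemma $\chi(\Phi)$ is integrable, so $w\Phi(w)\to0$ as $w\to\infty$. Choose $w_2>w_1$ with $w_2\Phi(w_2)<w_1\Phi(w_1)$, and put $t_i=t(w_i)$. For some $\gamma>1$ and all large $d$,

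$$\lambda(t_2)/\lambda(t_1)\le(t_1/t_2)^{\gamma d}.$$

The concavity in Definition 2.1 gives $\lambda(t)\le\lambda(t_2)(t_2/t)^{\gamma d}$ for $t\ge t_2$. By (4.4), $\Phi_d(w)\le Cw^{-\gamma}$ for $w\ge w_2$, with $C$ independent of $d$. Dominated convergence proves (4.3).

Given $\varepsilon'>0$, take a lower Riemann sum for (4.3). That is, choose $v,\eta,J$ and $0<\psi_0\le\dots\le\psi_J$ such that $\psi_j<\Phi(ve^{-(j-1)\eta})$ for $j\le J$ and

$$H'(1)=\sum_j\nu_j\chi(\psi_j)>\bar\kappa-\varepsilon'. \tag{4.5}$$

Put $n=m\,t(v)$ and $\tau=\lceil\eta n/m^2\rceil$. Then (3.1) holds. Identify $\mathbb Z^d$ with the $n$th layer as above. The points of level at least $j$ carry the $(ve^{-j\eta}+o(1))N$ largest weights. Hence $\psi(\alpha)\le\varphi_\alpha$ for all $\alpha$, once $d$ is large.

5°. **The lower bound.** Here $s_0+\bar\kappa=1+\varepsilon$. Take $\varepsilon'<\varepsilon\min(1,\bar\kappa)$. By (4.5), $s_0+H'(1)>1$, so the equation $s_0z+zH'(z)=1$ has a root $z_0<1$. By Proposition 3.2 and the monotonicity of (2.2) in the weights, every sequence of designs satisfies

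$$\liminf\bar r/N\ge H'(z_0)\ge H'(1)>(1-\varepsilon)\bar\kappa.$$

This contradicts the failure of the lower bound.

6°. **The upper bound.** Here $\sigma^2+\kappa=(1-\varepsilon)N$. Put

$$\sigma_1^2=\sigma^2+\varepsilon N/2,\qquad s_1=\sigma_1^2/N,\qquad\mu=\sigma_1^2+\kappa=(1-\varepsilon/2)N,\qquad z=N/\mu.$$

Let $\mathcal D_i$ be the maximum of $\det(\sigma_1^2+\mathbf K)$ over designs with $i$ nodes, with $\mathcal D_0=1$. We bound $\mathcal D_N$ from above and some earlier $\mathcal D_i$ from below.

By (5.1), raising one weight from $\psi(\alpha)$ to $\varphi_\alpha$ increases $\log\det(s_1+T)$ by at most

$$\log\frac{1+\varphi_\alpha/s_1}{1+\psi(\alpha)/s_1}\le\log\frac{1+z\varphi_\alpha}{1+z\psi(\alpha)}+C_\varepsilon\big[\chi(\varphi_\alpha)-\chi(\psi(\alpha))\big].$$

The inequality holds because $\log\frac{1+x/s_1}{1+zx}$ is a Lipschitz function of $\chi(x)$, uniformly for $\varepsilon/2\le s_1\le1$. Sum over $\alpha$, apply Proposition 3.1 (a) with noise level $\sigma_1$, and use (4.5). Since $\varepsilon'$ is arbitrary, this gives

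$$\log\mathcal D_N\le N\log N+\sum_\alpha\log(1+z\varphi_\alpha)+N(s_1z-1-\log z)+o(N).$$

Equivalently,

$$\log(\mathcal D_N/\mu^N)\le\sum_\alpha\log(1+z\varphi_\alpha)-z\kappa+o(N).$$

Now $1+z\varphi=(1+\varphi)(1+(z-1)\chi(\varphi))$, where $z\in(1,2)$ is fixed. Also $\log(1+x)\le x-x^2/4$ on $[0,1]$, and $\liminf N^{-1}\sum\chi(\varphi_\alpha)^2>0$ because $\Phi\not\equiv0$. Hence, for some $b>0$ and all large $d$,

$$\log(\mathcal D_N/\mu^N)\le\sum_\alpha\log(1+\varphi_\alpha)-\kappa-bN. \tag{4.6}$$

For the opposite bound we average the determinant, as in [1], [4]. Expansion in principal minors and Fredholm's formula give

$$\sum_{i\ge0}\frac{y^i}{i!}\int\det(\sigma_1^2+\mathbf K)\,dx_1\cdots dx_i=e^{y\sigma_1^2}\prod_\alpha(1+y\varphi_\alpha).$$

Divided by its value at $y=1$, this is the generating function of a nonnegative integer random variable with mean $\mu$. By Markov's inequality, some value $i<N$ has probability at least $\varepsilon/(2N)$. Since $i!\ge\mu^ie^{-\mu}$,

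$$\log(\mathcal D_i/\mu^i)\ge\sum_\alpha\log(1+\varphi_\alpha)-\kappa-\log(2N/\varepsilon). \tag{4.7}$$

By (4.6) and (4.7), for large $d$ there is $j<N$ with $\mathcal D_{j+1}<\mu\mathcal D_j$. By (2.4), a design attaining $\mathcal D_j$ has $r(x)<\mu-\sigma_1^2=\kappa$ at every $x$, at noise level $\sigma_1$. Adding nodes and lowering the noise gives $R_N\le\kappa$. This is the final contradiction. □

### 4.2. R-Optimality

**Corollary 4.1.** *Let $0<\varepsilon<1/2$, $d\ge d_0(\varepsilon)$, $N\ge d^{2d}$, $\sigma>0$, and let the class be simplicial.*

**(a)** *If $\mathcal N(N/2\sigma^2)\le(\frac12-\varepsilon)N$, some design with $N$ nodes admits an R-optimal interpolant.*

**(b)** *If $\mathcal N(N/2\sigma^2)\ge(\frac12+\varepsilon)N$, no design with $N$ nodes does.*

*Proof.* Put $z=N/(2\sigma^2)$. In case (b), (4.1) gives $z_{(1+\varepsilon)N}\le z$. Hence $\kappa_{(1+\varepsilon)N}\ge\mathcal N(z)/z\ge(1+2\varepsilon)\sigma^2$, and $R_N>\sigma^2$ by (4.2).

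In case (a), in the same way, $R_N\le(1+\varepsilon)(1-2\varepsilon)\sigma^2<\sigma^2$. By the continuity of (2.4), there is a design with distinct nodes and $\rho^2:=\sup r<\sigma^2$. Let $\hat f$ be its optimal linear method, and put $b_j(x)=\sup_{F_\varphi}|f(x)-f(x_j)|$.

In disjoint neighborhoods of the nodes, replace $\hat f$ by $(1-\zeta_j)\hat f+\zeta_jy_j$. Here $\zeta_j$ is continuous, is supported in the $j$th neighborhood, and satisfies

$$\zeta_j(x_j)=1,\qquad0\le\zeta_j\le\frac{\sigma-\rho}{\sqrt{\sigma^2+b_j^2}-\rho}.$$

The result is an interpolant. By Minkowski's inequality, its root mean squared error nowhere exceeds $\sigma$. □

### 4.3. The Case $\sigma=0$: Optimal Recovery

For exact data, $R_N^{1/2}$ is the least uniform error of recovery from $N$ function values. If arbitrary linear functionals may be observed instead, the least squared error of a linear method is $a_N^2=\sum_{i>N}\varphi_i^*$; see [3]. The ratio of the two measures the cost of using function values.

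**Corollary 4.2.** *Let $\sigma=0$, and consider the Sobolev class in (2.3) with fixed $\theta>1$. As $d\to\infty$, both $\liminf_{N\to\infty}R_N/a_N^2$ and $\limsup_{N\to\infty}R_N/a_N^2$ converge to*

$$(\theta-1)\Big(\frac{\pi/\theta}{\sin(\pi/\theta)}\Big)^{\theta}. \tag{4.8}$$

*Proof.* For fixed $d$, (4.4) gives $\varphi_i^*\sim Ci^{-\theta}$. Hence

$$a_N^2\sim\frac{CN^{1-\theta}}{\theta-1},\qquad\mathcal N(z)\sim(Cz)^{1/\theta}\int_0^\infty\frac{dw}{1+w^\theta}=(Cz)^{1/\theta}\frac{\pi/\theta}{\sin(\pi/\theta)}.$$

Since $\kappa_N=N/z_N$, the ratio $\kappa_{(1\pm\varepsilon)N}/a_N^2$ tends to $(1\pm\varepsilon)^{1-\theta}$ times (4.8). Apply Theorem 4.1 and let $\varepsilon\to0$. □

For smoothness of order $d$, that is $\theta=2$, the constant is $\pi^2/4$. It grows without bound with $\theta$.

**Remark 4.1** (the role of the simplex). Replace $h(\alpha)$ by $\max_k|\alpha_k|$. For the Sobolev profile and $\sigma=0$, the ratio $\kappa_N/a_N^2$ still tends to (4.8), which exceeds $\theta-1$. On the other hand, by (2.2), trigonometric interpolation on the cubic grid with $N=(2t+1)^d$ nodes has risk at most $4a_N^2$. Thus, for $\theta\ge5$, the analogue of Theorem 4.1 for cubes is false. The minimax risk depends on the position of the weights and not only on their size. Whether (4.2) holds for Euclidean balls is left open.

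## 5. APPENDIX

This section lists the elementary facts used above.

Let $M$ be positive definite, $a\ge0$, and $c=u^*M^{-1}u$. Then

$$\det(M+auu^*)=(1+ac)\det M,\qquad u^*(M+auu^*)^{-1}u=\frac c{1+ac}. \tag{5.1}$$

The number $c$ does not increase when $M$ is enlarged. Hence neither does the increment of $\log\det$ caused by adding $auu^*$.

Next, assume (3.1). Let $\ell=n+O(n/m)$, and let $\alpha$ be uniformly distributed on $\Delta_\ell$. Fix $k\ge1$, and take integers $0\le a_i=O(n/m)$, $1\le i\le k$, with sum $a$. Then

$$\mathbf P(\alpha_1=a_1,\dots,\alpha_k=a_k)=\binom{\ell-a+d-k}{d-k}\Big/\binom{\ell+d}d=\Big(\frac mn\Big)^ke^{-am/n}(1+o(1)). \tag{5.2}$$

The error is uniform in the indicated ranges, and the coordinates are exchangeable. The following statements hold with the same uniformity.

**(C1)** If $(\ell-n)m/n\to u$, then $\#\Delta_\ell/\#\Delta_n\to e^u$. Indeed, the ratio equals $\prod_{i=1}^d\big(1+\frac{\ell-n}{n+i}\big)$.

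**(C2)** If $pm/n\to u>0$, then $m^{-1}\#\{k:\alpha_k\ge p\}\to e^{-u}$ in probability. This follows from (5.2) with $k=1,2$ and Chebyshev's inequality.

**(C3)** The numbers of coordinates in any fixed finite set of windows converge jointly to independent Poisson variables with mean $\eta$. Indeed, by (5.2), each mixed factorial moment of total order $k$ equals $(\tau m^2/n)^k(1+o(1))$, which tends to $\eta^k$. The level of $\alpha$ is the index of its first occupied window, so it equals $j$ with limiting probability $(1-e^{-\eta})e^{-j\eta}$.
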